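\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Savings from Ordering in Quickest Change Detection over a Decomposable Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection is studied for dependent sensors that form the $K$ cliques of a decomposable graphical model. Chen, Blum, and Sadler showed that ordering the clique transmissions leaves the detection delay unchanged and, for well separated distributions, saves $\lceil K/2\rceil-1$ transmissions in each time slot before the change. A short, self-contained proof is given. The savings follow from one inequality on a single event, without the distribution of the halting index or an induction on limiting probabilities. The constant obtained is $\lfloor K/2\rfloor$, which is best possible. The separation hypothesis was previously verified by two distinct Gaussian analyses. These are replaced by one application of H\"older's inequality, which also covers non-Gaussian observations. Exactly solvable examples determine the sense in which the savings bound holds.
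\end{abstract}

\section{Introduction}
A sensor network that watches for a rare event spends most of its energy reporting that nothing has happened. In quickest change detection (QCD), the cumulative sum (CUSUM) test minimizes the worst case delay under a false alarm constraint \cite{lorden,moustakides}. Its direct implementation, however, has every sensor contact a fusion center (FC) in every time slot.

Ordered transmission, due to Blum and Sadler \cite{bs}, removes messages without altering any decision. Statistics are sent in decreasing order of magnitude until the remaining ones can no longer matter. The method was carried over to Gaussian graphical models in \cite{mean} for testing a mean and in \cite{cov} for testing a covariance. It was applied to QCD with independent sensors in \cite{spawc}.

Chen, Blum, and Sadler \cite{cbs} treated QCD in a general decomposable graphical model (DGM) with $K$ cliques and change time $\tau$. Their main result \cite[Theorem~3]{cbs} is that ordering preserves the detection delay and saves at least
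\begin{equation}\label{B}
B\triangleq\left(\lceil K/2\rceil-1\right)(\tau-1)
\end{equation}
transmissions as a distance between the two distributions grows. The proof expands the mean saving in one slot over the distribution of the halting index, truncates the sum, and bounds the remaining probability by a joint probability involving the CUSUM statistic. An induction over time then shows that this joint probability tends to one. For the fact that Gaussian models satisfy the hypothesis, \cite[Theorem~4]{cbs} refers to separate arguments in \cite{mean} and \cite{cov}. The second of these analyzes quadratic forms by eigenvalue interlacing and Weyl's inequalities.

\subsection{Our Contributions}
We prove the main result and verify its hypothesis using two observations.

First, if no clique statistic is positive before the change, then the CUSUM statistic never leaves zero and every slot ends by message $\lceil K/2\rceil$. A union bound finishes the proof (Theorem~\ref{thm:main}).

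Second, each clique statistic is a weighted average of the log-likelihood ratio (LLR) of its clique and some conditional LLRs. A conditional likelihood ratio has mean one, so H\"older's inequality removes the conditional terms (Theorem~\ref{thm:sign}). This is the larger simplification, since it reduces both Gaussian problems to elementary integrals.

The halting rule, its correctness, and the idea of testing it halfway through the messages come from \cite{bs} and are also used in \cite{cbs}. A union bound over cliques appears for a single test in \cite[Theorem~2]{cov}, following \cite{mean}. Bounding an error probability by a Bhattacharyya coefficient is classical \cite{kailath}. Our regrouping of separator terms parallels the allocation of entropies in convexity arguments for Kikuchi free energies \cite{heskes}. No result of \cite{bs,mean,cov,spawc,cbs} is assumed below.

\subsection{Problem Formulation}
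Let $\cV=\{1,\dots,M\}$ index the sensors, and let $X_n$ be the vector that they observe in slot $n\ge1$.

\begin{assumption}\label{as:model}
The vectors $X_n$ are independent. Their probability density function (pdf) is $f_0$ for $n<\tau$ and $f_1$ for $n\ge\tau$, where $\tau$ is deterministic and unknown. The two pdfs are known and have the same support, so that all LLRs are finite.
\end{assumption}

We write $\PP_0$ and $\E_0$ for probability and expectation when one observation is drawn from $f_0$. For $A\subseteq\cV$, the LLR of the marginals on $A$ is
\begin{equation}
\Lambda_A(x)\triangleq\log\frac{f_1(x_A)}{f_0(x_A)},\qquad \Lambda_\emptyset\triangleq0 .
\end{equation}
Given a threshold $b>0$, the centralized CUSUM test starts from $W_0=0$, computes
\begin{equation}\label{cusum}
W_n=\max\{0,\;W_{n-1}+\Lambda_{\cV}(X_n)\},
\end{equation}
and raises its alarm at $T\triangleq\inf\{n\ge 1:W_n\ge b\}$.

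\subsection{Paper Organization}
Sections~\ref{sec:dgm} and~\ref{sec:dist} define the model and the clique statistics. Section~\ref{sec:order} contains the proofs. Section~\ref{sec:ex} shows by example that the conclusions are sharp, and Section~\ref{sec:conc} concludes.

\section{Decomposable Graphical Models}\label{sec:dgm}
Fix a decomposable graph on $\cV$ with $K\ge2$ maximal cliques. The cliques can be listed as $\cC_1,\dots,\cC_K$ so that, for $k\ge2$, the separator
\[
\cS_k\triangleq\cC_k\cap(\cC_1\cup\dots\cup\cC_{k-1})
\]
lies in an earlier clique \cite{lauritzen}. Let $q(k)<k$ be the first index of such a clique, and put
\begin{equation}\label{Q}
\cQ_k\triangleq\{j\ge2:q(j)=k\}\subseteq\{k+1,\dots,K\}.
\end{equation}
We set $\cS_1=\emptyset$. Thus $\cC_k$ contains $\cS_k$ and every $\cS_j$ with $j\in\cQ_k$. The sets $\cC_k\setminus\cS_k$ partition $\cV$ and are nonempty by maximality, so $K\le M$.

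\begin{assumption}\label{as:dgm}
For $i=0,1$,
\begin{equation}\label{factor}
f_i(x)=\frac{\prod_{k=1}^K f_i(x_{\cC_k})}{\prod_{k=2}^K f_i(x_{\cS_k})}.
\end{equation}
\end{assumption}

This is the form in which \cite{cbs} uses the graphical model. For positive pdfs it follows from the pairwise Markov property \cite[Ch.~3]{lauritzen}.

\section{Distributed Computation of the Test Statistic}\label{sec:dist}
Choose coefficients with $\alpha_k+\beta_k=1$ for $k\ge2$, and set $\alpha_1=0$, $\beta_1=1$. The clique statistics of \cite{cbs} are
\begin{equation}\label{L}
L_k\triangleq\Lambda_{\cC_k}-\alpha_k\Lambda_{\cS_k}-\sum_{j\in\cQ_k}\beta_j\Lambda_{\cS_j}.
\end{equation}
Each depends only on the data in its own clique. When (\ref{L}) is summed over $k$, the term $\Lambda_{\cS_j}$, $j\ge2$, is subtracted once with weight $\alpha_j$ and once with weight $\beta_j$. Hence (\ref{factor}) gives
\begin{equation}\label{sum}
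L_1+\dots+L_K=\Lambda_{\cV}.
\end{equation}
As in \cite{cbs}, only messages sent to the FC are counted.

\section{Communication-Efficient QCD by Ordering}\label{sec:order}

\subsection{The Ordered Transmission Rule}
In slot $n$, the ordered-CUSUM algorithm of \cite{cbs} sends the $K$ values $L_k(X_n)$ as a sequence $\hat L_{n,1},\dots,\hat L_{n,K}$ with
\[
|\hat L_{n,1}|\ge\dots\ge|\hat L_{n,K}|,
\]
ties being broken arbitrarily. The FC ends the slot and records $W_n=0$ at the first $j$ for which
\begin{equation}\label{halt}
U_{n,j}\triangleq W_{n-1}+\sum_{i=1}^{j}\hat L_{n,i}+(K-j)|\hat L_{n,j}|\le0 .
\end{equation}
If there is no such $j$, it receives all $K$ values and evaluates (\ref{cusum}) through (\ref{sum}). Let $N_n\le K$ be the number of messages sent in slot $n$.

\begin{theorem}\label{thm:exact}
Ordered-CUSUM raises its alarm at time $T$ on every sample path. Its delay and false alarm performance therefore equal those of the centralized test.
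\end{theorem}
\begin{IEEEproof}
After $j$ messages, each unsent value is at most $|\hat L_{n,j}|$, so $W_{n-1}+\Lambda_{\cV}(X_n)\le U_{n,j}$ by (\ref{sum}). Whenever the FC halts, (\ref{cusum}) therefore also gives $W_n=0$. In all other slots the FC computes (\ref{cusum}) itself.
\end{IEEEproof}

\subsection{Lower Bound on the Transmissions Saved}
The number of clique transmissions saved before the change is
\begin{equation}\label{D}
D\triangleq\sum_{n=1}^{\min\{\tau-1,T\}}(K-N_n)\ge0 .
\end{equation}
Slots after a false alarm earn no credit here, and including them could only increase $D$. We take $\tau\ge2$, since $D=B=0$ when $\tau=1$.

As in \cite{cbs}, the pdfs are indexed by a distance $s$, while the graph and $\tau$ are fixed. The hypothesis on $s$ is that of \cite[Assumption~5]{cbs}, which can be written as follows.

\begin{assumption}\label{as:sep}
The quantity $p\triangleq\sum_{k=1}^K\PP_0(L_k\ge0)$ tends to zero as $s\to\infty$.
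\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:dgm}, for every $b>0$ and every choice of coefficients,
\begin{align}
\Pr\big(D\ge\lfloor K/2\rfloor(\tau-1)\big)&\ge1-(\tau-1)p,\label{prob}\\
\E[D]\ge\lfloor K/2\rfloor(\tau-1)&\big(1-(\tau-1)p\big).\label{mean}
\end{align}
Under Assumption~\ref{as:sep}, $1-(\tau-1)p\to1$ as $s\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $G$ be the event that $L_k(X_n)\le0$ for all $k$ and all $n<\tau$. The union bound gives $\Pr(G)\ge1-(\tau-1)p$. On $G$, (\ref{cusum}) and (\ref{sum}) give $W_0=\dots=W_{\tau-1}=0$, so $T\ge\tau$. Put $h=\lceil K/2\rceil$. In each slot $n<\tau$, the first $h$ ordered values are at most $-|\hat L_{n,h}|$, and so
\begin{equation}\label{key}
U_{n,h}\le(K-2h)\,|\hat L_{n,h}|\le0 .
\end{equation}
Each of these $\tau-1$ slots thus saves at least $K-h=\lfloor K/2\rfloor$ messages. This proves (\ref{prob}), and (\ref{mean}) follows because $D\ge0$.
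\end{IEEEproof}

Theorems~\ref{thm:exact} and~\ref{thm:main} give the main result of \cite{cbs}. The statement there leaves the mode of convergence implicit. It also measures savings against the centralized test, which uses $M$ messages per slot, whereas its proof counts against $K$. To cover each reading, let $D_M\ge D$ denote the sum (\ref{D}) with $M$ in place of $K$.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:model}--\ref{as:sep}, with $B$ as in (\ref{B}):
\begin{enumerate}
\item $\Pr(D_M\ge D\ge B)\to1$ and $\liminf_{s\to\infty}\E[D]\ge B$;
\item if $K$ is even, then $\E[D_M]\ge\E[D]>B$ for all large $s$;
\item if $M>K$, then $\E[D_M]>B$ for all large $s$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
We have $\lfloor K/2\rfloor\ge\lceil K/2\rceil-1$, strictly for even $K$, which gives 1) and 2). For 3), note that $D_M\ge0$ always and that $D_M\ge B+(M-K)(\tau-1)$ on $G$.
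\end{IEEEproof}

When $M=K$ is odd, the limit in 1) cannot be dropped. Section~\ref{sec:sharp} gives such a model with $\E[D]<B$ for every $s$.

\begin{remark}\label{rem:slot}
The single-slot statements of \cite{cbs} were not needed, but they also follow. As there, let $N_n$ be defined for all $n$ by continuing (\ref{cusum}). Applying (\ref{key}) in one slot gives
\begin{multline}\label{slot}
\E[K-N_n]\ge\lfloor K/2\rfloor\\
\times\Pr\big(W_{n-1}=0,\ L_k(X_n)\le0\ \forall k\big).
\end{multline}
This is \cite[Theorem~2]{cbs} with $\lfloor K/2\rfloor$ for $\lceil K/2\rceil-1$ and with $\ge$ for $>$. Strict inequality can fail (Section~\ref{sec:eq}).

Also, $\E[N_n]<M$ for $n<\tau$, as asserted in \cite[Theorem~1]{cbs}. This is clear if $K<M$. If $K=M$, every $\cC_k\setminus\cS_k$ is a singleton. Since $\cS_k$ is a proper subset of $\cC_{q(k)}$, induction on $k$ shows that all separators are empty. The $L_k$ are then independent LLRs with $\E_0[e^{L_k}]=1$, so $\Pr(G)>0$, and $N_n<K$ on $G$.
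\end{remark}

\subsection{Large Savings for General and Gaussian Models}
We now show when Assumption~\ref{as:sep} holds. The Bhattacharyya coefficient of clique $k$ is
\[
\rho_k\triangleq\E_0\big[e^{\Lambda_{\cC_k}/2}\big]=\int\sqrt{f_0(x_{\cC_k})f_1(x_{\cC_k})}\,dx_{\cC_k}.
\]
Define also
\begin{equation}\label{delta}
\delta_k\triangleq1-\alpha_k-\sum_{j\in\cQ_k}\beta_j=\beta_k-\sum_{j\in\cQ_k}\beta_j .
\end{equation}
This number occurs in \cite[Appendix~B]{cov} as a bound on eigenvalues. Here it is a weight in a convex combination.

\begin{theorem}\label{thm:sign}
Suppose that all $\alpha_j,\beta_j\ge0$ and that $\delta_k>0$. For any pdfs as in Assumption~\ref{as:model},
\begin{equation}\label{sign}
\PP_0(L_k\ge0)\le\rho_k^{\delta_k}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Write $\cC=\cC_k$ and $R_j=\Lambda_{\cC}-\Lambda_{\cS_j}$ for $j\in\{k\}\cup\cQ_k$. Since $\cS_j\subseteq\cC$,
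\[
\E_0\big[e^{R_j}\big]=\int f_0(x_{\cS_j})\,f_1(x_{\cC\setminus\cS_j}\mid x_{\cS_j})\,dx_{\cC}=1,
\]
and hence $\E_0[e^{R_j/2}]\le1$ by the Cauchy--Schwarz inequality. By (\ref{L}) and (\ref{delta}),
\[
L_k=\delta_k\Lambda_{\cC}+\alpha_kR_k+\sum_{j\in\cQ_k}\beta_jR_j ,
\]
where the weights are nonnegative and sum to one. The inequalities of Markov and H\"older now give
\begin{align*}
\PP_0(L_k\ge0)&\le\E_0\big[e^{L_k/2}\big]\\
&\le\rho_k^{\delta_k}\big(\E_0 e^{R_k/2}\big)^{\alpha_k}\prod_{j\in\cQ_k}\big(\E_0 e^{R_j/2}\big)^{\beta_j}\\
&\le\rho_k^{\delta_k},
\end{align*}
as claimed.
\end{IEEEproof}

Thus, for fixed nonnegative coefficients with all $\delta_k>0$, the smallest clique Bhattacharyya distance $s=\min_k(-\log\rho_k)$ satisfies Assumption~\ref{as:sep} in every DGM. The two problems considered in \cite{cbs} are special cases.

\begin{example}\label{ex:mean}
Let $f_0=\mathcal N(0,\Sigma)$ and $f_1=\mathcal N(\mu,\Sigma)$, where $\Sigma$ is fixed and positive definite. Take $s=\min_k\|\mu_{\cC_k}\|$.
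\end{example}

\begin{example}\label{ex:cov}
Let $f_0=\mathcal N(0,I)$ and $f_1=\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite. Take $s=\min_k\lambda_{\min}(\Sigma_{\cC_k})$.
\end{example}

The next statement is \cite[Theorem~4]{cbs}, here for all $K\ge2$.

\begin{theorem}\label{thm:gauss}
Fix $0<\xi<1/(2^{K-1}-1)$, and let $\beta_k=2^{K-k}\xi$ and $\alpha_k=1-\beta_k$ for $k\ge2$. Then Assumption~\ref{as:sep} holds in Examples~\ref{ex:mean} and~\ref{ex:cov}.
\end{theorem}
\begin{IEEEproof}
All coefficients lie in $[0,1]$. By (\ref{Q}), $\delta_k\ge\beta_k-(2^{K-k}-1)\xi$. The right side equals $\xi$ for $k\ge2$ and is positive for $k=1$. By Theorem~\ref{thm:sign}, it suffices to show that $\rho_k\to0$.

In Example~\ref{ex:mean}, $\Lambda_{\cC_k}$ has law $\mathcal N(-v_k/2,v_k)$ under $f_0$, where
\[
v_k=\mu_{\cC_k}^{\top}(\Sigma_{\cC_k})^{-1}\mu_{\cC_k}\ge s^2/\lambda_{\max}(\Sigma_{\cC_k}).
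\]
Hence $\rho_k=e^{-v_k/8}\to0$.

In Example~\ref{ex:cov}, integrate in an orthonormal eigenbasis of $\Sigma_{\cC_k}$, whose eigenvalues satisfy $\lambda_i\ge s$. This gives
\[
\rho_k=\prod_i\left(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\right)^{1/2}\le\left(\frac4s\right)^{|\cC_k|/4},
\]
which tends to zero.
\end{IEEEproof}

\section{Exactly Solvable Examples}\label{sec:ex}
Both examples use $M=K$ independent sensors, so that $D=D_M$ and $L_k$ is the LLR of sensor $k$. Each sensor has a pdf that is constant on $[0,1)$ and on $[1,2)$ and zero elsewhere. We specify it by its two values.

\subsection{Sharpness of the Total Saving}\label{sec:sharp}
For $s>0$, put $\epsilon=1/(1+e^s)$. Use the values $(1-\epsilon,\epsilon)$ before the change and $(\epsilon,1-\epsilon)$ after it. Then $L_k=\pm s$ and $p=K\epsilon\to0$, so all three assumptions hold. If $r$ of the first $j$ messages in a slot are negative, then
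\[
U_{n,j}=W_{n-1}+(K-2r)s .
\]
Halting therefore requires $r\ge K/2$, and $D\le\lfloor K/2\rfloor(\tau-1)$ on every path. With probability $\epsilon^K>0$, all values in the first slot are positive and that slot saves nothing. Consequently
\[
\E[D]<\lfloor K/2\rfloor(\tau-1)\quad\text{for every }s,
\]
whether or not slots after a false alarm are counted. The constant in Theorem~\ref{thm:main} is thus optimal for each $K$. For odd $K$ the right side equals $B$, so in this model the bound of \cite[Theorem~3]{cbs} holds in expectation only as a limit.

\subsection{Equality in the Single-Slot Bound}\label{sec:eq}
Let $K=3$, with values $(0.9,0.1)$ before the change and $(0.6,0.4)$ after it. Each $L_k$ is $-\log1.5$ or $\log4$. If all three statistics in the first slot are negative, exactly one message is saved. Otherwise their sum is at least $\log4-2\log1.5>0$, and none is saved. Hence (\ref{slot}) is an equality at $n=1$, and the strict sign in \cite[Theorem~2]{cbs} must in general be read as $\ge$.

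\section{Conclusion}\label{sec:conc}
The savings of ordered-CUSUM have been derived from inequality (\ref{key}) and a union bound, with the optimal constant $\lfloor K/2\rfloor$. The probability that a clique statistic has the wrong sign has been bounded by a power of the Bhattacharyya coefficient of its clique. This one estimate covers Gaussian mean changes, Gaussian covariance changes, and non-Gaussian models.

\end{document}
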